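\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\hM}{\widehat{\mathcal M}}
\newcommand{\D}{\mathbf D}
\newcommand{\OO}{\mathcal O}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dsq}{d_B^{\mathrm{sq}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Divide-and-Conquer Persistent Homology\\ Below the Sampling Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divide-and-conquer (DaC) methods approximate the Vietoris-Rips persistence diagram of a large dataset from computations on sub-regions. For $n$ points sampled on a convex $k$-dimensional feature, Li and Cisewski-Kehe recover the birth and death times of the full-data diagram up to the sampling resolution $(\log n/n)^{1/k}$. We give a DaC method that, on any smooth closed connected submanifold and with high probability, recovers the birth time exactly and the death time up to $\OO(n^{-(1+\gamma)/k})$, for any $\gamma<(k+2)^{-2}$. It also approximates the rest of the diagram, and it takes $n(\log n)^{\OO(1)}$ operations when the density is bounded. A second, elementary method improves their death time error from $\delta$ to $\delta^{2k/(2k-1)}$ with the same form of recovery probability. The same tools show that, away from scale zero, the $H_p$ diagram of the sample converges to that of the manifold at rate $(\log n/n)^{2/(k+p)}$ for $1\le p\le k$, and that this exponent is sharp.
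\end{abstract}

\section{Introduction}

Topological data analysis describes a point cloud through the holes that it forms at different scales. The usual summary is the persistence diagram of the Vietoris-Rips (VR) filtration, which lists the birth and death time of each hole, or \emph{feature}. For $n$ points and homology dimension $p$, the filtration has on the order of $n^{p+2}$ simplexes, so large datasets call for approximations.

\citet{LC} proposed a divide-and-conquer (DaC) approximation, in which features are computed in $m$ sub-regions and then merged. Their main result (Theorem 3.2 there) concerns a sample from a closed convex $k$-dimensional feature, with a partition that meets the feature transversally. For $\delta\le cm^{-1/k}$, with probability at least $1-C\delta^{-k}\exp(-cn\delta^k)$, their estimates satisfy
\begin{equation}\label{eq:LC}
|b^0-\hat b|\le\delta,\qquad |d^0-\hat d|\le \OO(\delta),
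\end{equation}
where $b^0$ and $d^0$ are the birth and death times computed from all the data. This is informative down to the \emph{sampling resolution}
\[
\delta_n=(\log n/n)^{1/k},
\]
the order of the largest gap in the sample. The estimator in \eqref{eq:LC} recomputes a VR filtration on the merged representative points.

Other approximations stop at the same resolution. The sparse filtration of \citet{Sheehy} has linear size, and the algorithm of \citet{KM} takes linear time, when the accuracy is fixed. Both costs grow polynomially with the inverse accuracy. At accuracy $\delta_n$, the net on which \citet{KM} run an exact computation has about $n/\log n$ points. The general rate at which the diagram of a sample approaches the diagram of its support is also $\delta_n$ \citep{CGLM}.

We show that DaC can go polynomially below $\delta_n$, and can do so in near-linear time. Theorem~\ref{thm:main} replaces \eqref{eq:LC} by
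\[
\hat b=b^0,\qquad |d^0-\hat d|\le Cn^{-(1+\gamma)/k}\qquad\text{for any fixed }\gamma<(k+2)^{-2}.
\]
It requires neither convexity nor a condition on the partition, and it bounds the error of the entire diagram. Theorem~\ref{thm:trans} treats a simpler merge step. Its error is quadratic in the diameter of the sub-regions, and it reaches $\delta^{2k/(2k-1)}$ with the probability in \eqref{eq:LC}. Theorem~\ref{thm:rate} determines the worst-case exponent at which the large-scale part of a VR diagram converges. Our procedures follow the outline of \citet{LC}, but both the local step and the merge step are different.

Section~\ref{sec:back} gives background and describes the earlier ideas that we use. Section~\ref{sec:method} presents the methods and the theorems, and Section~\ref{sec:disc} discusses their limitations. All proofs are in the Appendix.

\section{Background}\label{sec:back}

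For $X\subset\R^D$, the complex $\VR_r(X)$ consists of the finite subsets of $X$ with Euclidean diameter at most $r$. Chains and homology have coefficients in $\mathbb F_2$. For compact $X$, let $\D_p(X)$ be the persistence diagram of $r\mapsto H_p(\VR_r(X))$. We write $B(X,e)$ for the closed $e$-neighborhood of $X$ and $d_H$ for the Hausdorff distance.

It is often convenient to index by the squared scale, and we put $K_u(X)=\VR_{\sqrt u}(X)$. Let $d_B$ be the bottleneck distance, and let $\dsq$ be the bottleneck distance after all birth and death times are squared. Under a matching with squared-scale error $\eps$, an endpoint $t>0$ moves by at most $\eps/t$.

\subsection{Stability of Persistent Homology}

Two $e$-interleaved q-tame modules have diagrams within bottleneck distance $e$. In particular, $d_B(\D_p(X),\D_p(X'))\le2d_H(X,X')$ \citep{CdSO}.

A module is \emph{$e$-trivial} if its structure maps over intervals of length $e$ vanish. A morphism with $e$-trivial kernel and cokernel gives a $2e$-interleaving: shift by $e$, lift, and shift by $e$ again. If both modules are pointwise finite-dimensional, the morphism also induces a matching that covers all features of length greater than $e$. It sends a feature $(b,d)$ of the source to a feature $(b',d')$ of the target with
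\begin{equation}\label{eq:BL}
b-e\le b'\le b,\qquad d-e\le d'\le d
\end{equation}
\citep[Theorem 6.1]{BL}.

\subsection{Approximations of Persistent Homology}

The closest result below the sampling resolution is due to \citet{ACD}. For \v Cech diagrams of samples of submanifolds, they show that large birth and death times have error quadratic in the Hausdorff distance. Their proof compares distance functions on $\R^D$ and does not apply to VR complexes. Theorem~\ref{thm:rate} shows that the VR exponent is in fact different. For random samples of the circle, much more precise information is available \citep{AA,Park}.

Several ingredients come from earlier work.
\begin{itemize}
\item Our transversal complex is a version, with overlapping cells, of the graph induced complex of \citet{DFW}. We remove spurious classes with a nested pair of complexes, as in \citet{CO}.
\item \citet[Theorem 2.10]{MW} control VR inclusions through sublevel sets of the diameter on tuples, with only a condition on path components for the longest tuples. Proposition~\ref{prop:compare} is a quantitative statement in that spirit for a finite sample.
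\item Local polynomial estimation of manifolds was developed by \citet{AL}. Barcodes of semi-algebraic filtrations were computed by \citet{BK}.
\item Appendix~\ref{app:ident} localizes the reconstruction theorems of \citet{Hausmann} and \citet{Latschev}, using the circumcenter argument found in \citet{Majhi}. The link between coverage and top-dimensional homology is familiar for random \v Cech complexes \citep{BW}.
\end{itemize}

\section{Methodology}\label{sec:method}

Let $Y=\{y_1,\dots,y_n\}\subset\R^D$ be sampled on a manifold $\M$ of known dimension $k\ge1$. Following \citet{LC}, the target is the \emph{true diagram} $\D^0_p=\D_p(Y)$.

\subsection{Illustrative example}

Suppose that a vertex $x\in\M$ of an edge $xz$ is replaced by a data point $y$ with $|y-x|\le h$. The squared length changes by
\[
2\langle y-x,x-z\rangle+|y-x|^2 .
\]
The stability theorem charges $\OO(h)$ for this move. However, only an increase in length is harmful. On a curve, we can choose $y$ on the side of $x$ where the first-order change is not positive, and then the charge is $\OO(h^2)$.

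If $x$ has $q$ neighbors, one of them restricts $y$ to a half-space and the others restrict it at worst to slabs of width $h^2$. The admissible region has volume of order at least $h^{k+q-1}$. Thus every $k$-simplex can be moved into the data at cost $\OO(h^2)$ once $nh^{2k-1}\gg\log n$. For $(k+1)$-simplexes, which determine the $H_k$ death times, this argument gains nothing. Both merge methods below therefore look these simplexes up in the data.

\subsection{General framework}

We estimate tangent planes as follows. Given a data point $a$ and a radius $w$, choose $k$ data points in $B(a,w)$ in turn, each as far as possible from the affine span of $a$ and the earlier choices. Let $T(a,w)$ be the affine plane that they span with $a$.

\subsubsection{Sub-region birth times}\label{sec:birth}

Divide $\R^D$ into cubes of diameter $\delta_n$, choose a data point $a$ in each nonempty cube, and put $\rho=\delta_n\log n$. Fix a generic test point in $T(a,\rho)\cap B(a,\rho/10)$. A $k$-chain $z$ of $\VR_r(Y\cap B(a,2\rho))$ is a \emph{sub-feature at $a$} if
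\begin{enumerate}[(i)]
\item $\partial z$ has no vertex in $B(a,\rho)$, and
\item an odd number of the simplexes of $z$ cover the test point when projected orthogonally to $T(a,\rho)$.
\end{enumerate}
Let $b_a$ be the least $r\le\rho/10$ for which a sub-feature at $a$ exists, with $b_a=\infty$ if there is none. The birth time estimate is
\begin{equation}\label{eq:bhat}
\hat b=\max_a b_a .
\end{equation}
\citet{LC} also suggest a maximum of local birth times, with a different local problem, and leave its justification open.

\subsubsection{Merge Methodology}\label{sec:merge}

\paragraph{Transversal Merge method.}
Divide $\R^D$ into cubes of diameter $h$, and choose one data point, called a landmark, in each of the $m$ nonempty cubes. A set $\alpha$ of landmarks is a simplex of $Q^s_u$ if there are data points $y_a\in B(a,sh)$, $a\in\alpha$, not necessarily distinct, whose squared diameter is at most $u$. The estimate $\widetilde\D_p$ is the diagram of
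\begin{equation}\label{eq:image}
r\longmapsto \operatorname{Im}\big(H_p(Q^1_{r^2})\to H_p(Q^{p+3}_{r^2})\big).
\end{equation}

\paragraph{Patch Merge method.}
Fix a small $\eta>0$ and an integer $s_0>2/\eta$, and put $w=n^{-\eta}$. The patches are built from the first $\lceil n/2\rceil$ observations only.

Choose a point $a$ in each nonempty cube of diameter $w$. Use coordinates $(v,v')$ centered at $a$, along and normal to $T(a,w)$. Fix a unisolvent set $\Xi$ in the unit ball of $\R^k$ for polynomials of degree less than $s_0$. For each $\xi\in\Xi$, take the observation in $B(a,2w)$ whose $v$-coordinate is nearest to $w\xi$. Let $v'=f_a(v)$ be the polynomial that interpolates these observations, and put
\[
\hM=\bigcup_a\big\{(v,v'):|v|\le2w,\ |v'-f_a(v)|\le \tfrac12n^{-2}\big\}.
\]
For $p\ne k$, the estimate is $\hat\D_p=\D_p(\hM)$.

For $p=k$, put $N=k+2$ and $\eps=n^{-(1+\gamma)/k}$. For tuples $x,x'\in\hM^N$, define
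\[
\psi(x,x')=\inf\{r: x\text{ and }x'\text{ are joined by a path in }\hM^N\cap\{\diam\le r\}\}.
\]
Choose a finite set $\Lambda\subset\hM^N$ that meets every component of every sublevel set of $\diam$. For each $\ell\in\Lambda$, the search in Appendix~\ref{app:search} finds a tuple $y_\ell\in Y^N$ with
\begin{equation}\label{eq:search}
\psi(\ell,y_\ell)\le\min_{y\in Y^N}\psi(\ell,y)+C\eps .
\end{equation}
Let $\hat\Phi(x)$ be the infimum of $\psi(x,x')$ over all $x'$ that either equal some $y_\ell$ or have a repeated entry. The estimate $\hat\D_k$ is the $H_k$ diagram of the filtration
\[
\hat G_r=\{\sigma\subset\hM\text{ finite}:\hat\Phi\le r\text{ on }\sigma^N\}.
\]
Although these complexes are infinite, Lemma~\ref{lem:join} computes their diagrams. The death time estimate $\hat d$ is the death time of the feature of $\hat\D_k$ that is alive throughout $[1/\log n,2/\log n]$. With high probability there is exactly one such feature when $\M$ is connected.

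\subsection{Computational Complexity and Memory}

We count operations on a real RAM that can take integer parts and real roots of polynomials of bounded degree. The dimensions are fixed. The \emph{DaC algorithm} consists of the birth step \eqref{eq:bhat} and the Patch Merge method.

For a bounded density, the birth step solves linear systems of polylogarithmic size, independently in each of $\OO(n/\log n)$ sub-regions. Once the data are sorted and the patches are fitted, the merge takes $n^{\gamma(k+2)^2+\OO(\eta)}$ time and memory. This is sublinear for small $\eta$.

The Transversal Merge method needs only distances and matrix reduction. It has $\OO(m^{p+2})$ simplexes, and \eqref{eq:image} is computed by the image persistence algorithm of \citet{CEHM}. The entry time of a simplex depends only on the data near its landmarks. Finding all entry times by brute force takes $\OO(n^{p+2})$ operations, so here the saving is in memory and in the size of the reduction.

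\subsection{Theoretical Results}

\begin{assumption}\label{assum}
$\M\subset\R^D$ is a compact $k$-dimensional $C^\infty$ submanifold without boundary. The data are independent, with a density $\phi\ge c_\phi>0$ with respect to the volume measure of $\M$.
\end{assumption}

This assumption holds throughout. Positive constants $c,C$ may depend on $\M$, $\phi$, $D$ and the fixed parameters, but not on $n$, $\delta$ or $h$.

If $\M$ is connected and $Y$ is dense enough, exactly one feature $(b^0,d^0)$ of $\D^0_k$ represents the fundamental class of $\M$ (Proposition~\ref{prop:ident}). For convex $\M$, this is the feature in \eqref{eq:LC}.

\begin{theorem}\label{thm:main}
Fix $A>0$, $p_{\max}\ge k$ and $0<\gamma<(k+2)^{-2}$, and let $\eta$ be small enough in terms of $D,p_{\max},\gamma$. For large $n$, the DaC algorithm has the following properties with probability at least $1-n^{-A}$.
\begin{enumerate}[(i)]
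\item If $\M$ is connected, then
\[
\hat b=b^0,\qquad |d^0-\hat d|\le Cn^{-(1+\gamma)/k}.
\]
\item For $1\le p\le p_{\max}$ we have $d_B(\hat\D_p,\D^0_p)\le C\delta_n$. Moreover,
\[
\dsq(\hat\D_p,\D^0_p)\le
\begin{cases}C(\log n/n)^{2/(k+p)},&p<k,\\ Cn^{-(1+\gamma)/k},&p=k.\end{cases}
\]
\item If $\phi$ is bounded above, the algorithm takes $n(\log n)^{\OO(1)}$ operations.
\end{enumerate}
\end{theorem}

Part (ii) allows several manifolds, and it includes the features that form between them. The next theorem has the same form as \eqref{eq:LC}.

\begin{theorem}\label{thm:trans}
Let $1\le p\le k$, $\delta>0$ and $\delta^{k/(k+p-1)}\le h\le c$. With probability at least $1-C\delta^{-k}\exp(-cn\delta^k)$, the Transversal Merge method satisfies
\[
\dsq(\widetilde\D_p,\D^0_p)\le Ch^2=\OO(m^{-2/k}).
\]
If $\M$ is connected, $p=k$ and $h=\delta^{k/(2k-1)}$, then on the same event $(b^0,d^0)$ is matched to a feature $(\tilde b,\tilde d)$ with
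\[
|b^0-\tilde b|\le\delta,\qquad|d^0-\tilde d|\le C\delta^{2k/(2k-1)}.
\]
\end{theorem}

The death time error is therefore $\OO(\delta^2)$ for loops and $\OO(\delta^{4/3})$ for voids. The last result compares the data with the manifold.

\begin{theorem}\label{thm:rate}
Let $1\le p\le k$ and $A>0$. For large $n$, with probability at least $1-n^{-A}$,
\[
\dsq(\D^0_p,\D_p(\M))\le C(\log n/n)^{2/(k+p)} .
\]
Conversely, there is a union $\M$ of $p+2$ disjoint round $k$-spheres such that, under uniform sampling and for large $n$, the left side is at least $cn^{-2/(k+p)}$ with probability at least $1/2$.
\end{theorem}

For $p=k$ the lower bound is $cn^{-1/k}$. Hence even the exact diagram of $\M$ would not have the accuracy of Theorem~\ref{thm:main}(ii). This is why the Patch Merge method includes a search in the data.

\section{Discussion and Concluding Remarks}\label{sec:disc}

On a smooth manifold, the sampling resolution does not limit the accuracy of a near-linear DaC method. The birth time of the fundamental class is determined exactly by local problems. Its death time is determined to higher order by a smooth model together with a small number of data tuples.

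The results are theoretical, concern noiseless data, and have not been tested numerically. The Patch Merge method uses general semi-algebraic algorithms with very large constants, so the Transversal Merge method is the natural one to implement. At $\delta\asymp\delta_n$, its accuracy corresponds to $\gamma=1/(2k-1)$ up to logarithms. We do not know whether this value can be reached in near-linear time, and we claim sharpness only for the exponent in Theorem~\ref{thm:rate}. Exactness is proved only for $b^0$. The other endpoints near scale zero are recovered up to $\OO(\delta_n)$.

\appendix

\section{Manifold Geometry and Data Sampling}

By compactness, $\M$ is a graph over each of its tangent planes in a ball of uniform radius, and the derivatives of each order are uniformly bounded. We use the following consequences, for $l,e\le c$.
\begin{itemize}
\item The nearest-point projection $\pi_\M$ is continuous near $\M$.
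\item For $x\in\M$, the set $\M\cap B(x,l)$ is a disk with volume of order $l^k$.
\item Two points of $\M$ at distance $l$ are joined in $\M$ by a path of length at most $2l$.
\item If $S\subset B(\M,e)$ has diameter at most $l$, then
\begin{equation}\label{eq:hull}
\operatorname{conv}S\subset B\big(\M,C(e+l^2)\big).
\end{equation}
\end{itemize}

Call $X\subset B(\M,h^2)$ a \emph{$(q,h)$-sample} if, for every $x\in\M$ and all unit vectors $v_1,\dots,v_q\in\R^D$, some $y\in X$ satisfies
\[
|y-x|\le h/2,\qquad\langle y-x,v_i\rangle\le h^2\quad(1\le i\le q).
\]
Any set between $\M$ and $B(\M,h^2)$ is a $(q,h)$-sample for all $q$.

\begin{lemma}\label{lem:sample}
For $1\le q\le k+1$ and $h\le c$, the data form a $(q,h)$-sample with probability at least $1-Ch^{-C}\exp(-cnh^{k+q-1})$.
\end{lemma}

\begin{proof}
Fix $x$ and $v_1,\dots,v_q$. Choose a $(q-1)$-dimensional subspace $E$ of the tangent space at $x$ that contains the tangential parts of $v_2,\dots,v_q$. Consider the tangent vectors $t$ with $|t|\le c_0h$ whose component in $E$ has norm at most $h^2/8$. They form a centrally symmetric set of volume at least $ch^{k-q+1}h^{2(q-1)}=ch^{k+q-1}$. At least half of this volume satisfies $\langle t,v_1\rangle\le0$.

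For small $c_0$, the point $y\in\M$ above such a $t$ is within $h^2/8$ of $x+t$. It satisfies $|y-x|\le h/4$ and $\langle y-x,v_i\rangle\le h^2/4$ for all $i$. So the probability that no data point satisfies these inequalities is at most $\exp(-cnh^{k+q-1})$.

Take a union bound over $x$ in an $h^2/4$-net of $\M$ and the $v_i$ in an $h$-net of the unit sphere. Passing from the nets to arbitrary $x$ and $v_i$ adds at most $h^2/4$ to the distance and at most $h^2/2$ to each inner product.
\end{proof}

The case $q=1$ gives $d_H(Y,\M)\le C\delta_n$ with probability $1-\OO(n^{-A-1})$, and likewise for the first half of the data. From now on, \emph{with high probability} refers to this bound.

On this event, suppose that $w\to0$ and $\delta_n=o(w)$. Then the data in $B(a,w)$ are within Hausdorff distance $o(w)$ of the tangent disk of radius $w$. Each successive distance in the construction of $T(a,w)$ is therefore $(1-o(1))w$. It follows that the angle between $T(a,w)$ and the tangent plane at $a$ tends to zero, uniformly in $a$.

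\section{Local Contractions}

All chain maps preserve the augmentation. A \emph{carrier} on a complex $\mathcal S$ assigns to each simplex $\sigma$ nonempty subcomplexes $\Gamma_0(\sigma)\subset\Gamma_1(\sigma)\subset\cdots$ of a target complex. They increase with $\sigma$, and each inclusion $\Gamma_j(\sigma)\subset\Gamma_{j+1}(\sigma)$ is zero on reduced homology. Only boundedly many $j$ are ever needed. A map is \emph{carried by} $\Gamma_j$ if it sends each $\sigma$ to a chain of $\Gamma_j(\sigma)$. The next lemma is the classical acyclic carrier argument.

\begin{lemma}\label{lem:carrier}
Let $\Gamma$ be a carrier on a complex $\mathcal S$ of dimension at most $q$.
\begin{enumerate}[(a)]
\item A chain map on a possibly empty subcomplex, carried by $\Gamma_0$, extends to a chain map on $\mathcal S$ carried by $\Gamma_q$.
\item If the chain maps $g,g'$ are carried by $\Gamma_j$, then $g+g'=\partial\Theta+\Theta\partial$ for some $\Theta$ carried by $\Gamma_{j+q+1}$.
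\end{enumerate}
\end{lemma}

\begin{proof}
Induct on $i=\dim\sigma$. In (a), send each new vertex into its $\Gamma_0$. For $i\ge1$, the chain $g\partial\sigma$ is a reduced cycle of $\Gamma_{i-1}(\sigma)$, and we let $g\sigma$ fill it in $\Gamma_i(\sigma)$. In (b), the chain $g\sigma+g'\sigma+\Theta\partial\sigma$ is a reduced cycle of $\Gamma_{j+i}(\sigma)$, and we let $\Theta\sigma$ fill it in $\Gamma_{j+i+1}(\sigma)$.
\end{proof}

The following lemma is the source of all the improved rates.

\begin{lemma}\label{lem:contract}
Fix $s\ge1$, let $h$ be small, and let $X$ be a $(q,h)$-sample. Let $\alpha=\{a_i\}\subset B(\M,h^2)$ have at most $q+1$ points. Suppose that there are points $x_i\in B(a_i,sh)\cap B(\M,h^2)$ with $|x_i-x_j|^2\le u$ for all $i,j$. Then the inclusion
\[
K_u\big(X\cap B(\alpha,sh)\big)\subset K_{u+Ch^2}\big(X\cap B(\alpha,(s+1)h)\big)
\]
is null-homotopic, where $C$ depends only on $s$ and $\M$.
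\end{lemma}

\begin{proof}
Give each vertex $y$ a label $i$ with $y\in B(a_i,sh)$. For $\lambda\in[0,1]$, put $y^\lambda=x_i+\lambda(y-x_i)$. This point lies in $B(a_i,sh)$, and it is within $Ch^2$ of $\M$ by \eqref{eq:hull}.

Apply the sampling condition at $\pi_\M(y^\lambda)$ to the directions of the nonzero vectors $x_i-x_j$, of which there are at most $q$. We obtain a point $g_\lambda(y)=y^\lambda+e\in X$ with
\begin{equation}\label{eq:e}
|e|\le h,\qquad\langle e,x_i-x_j\rangle\le Ch^2\quad\text{for all }j.
\end{equation}
For $\lambda=1$ we take $e=0$, so that $g_1$ is the inclusion.

Let $y,y'$ be equal or adjacent vertices, with labels $i,j$, and let $|\lambda-\lambda'|\le h$. Put
\[
v=(1-\lambda)(x_i-x_j)+\lambda(y-y').
\]
Then $|v|^2\le u$ by convexity. Also $|v|\le C$ and $|v-(x_i-x_j)|\le4sh$. We can write
\[
g_\lambda(y)-g_{\lambda'}(y')=v+e-e'+\zeta,\qquad|\zeta|\le2sh^2,
\]
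where $e'$ is the error vector of $g_{\lambda'}(y')$. By \eqref{eq:e},
\[
|g_\lambda(y)-g_{\lambda'}(y')|^2\le u+2\langle x_i-x_j,e\rangle+2\langle x_j-x_i,e'\rangle+Ch^2\le u+Ch^2 .
\]
So the maps $g_\lambda$ are simplicial, and those at consecutive points of a grid of mesh at most $h$ are contiguous. When $\lambda=\lambda'=0$, the estimate holds for every pair $y,y'$. The image of $g_0$ therefore lies in a full simplex.
\end{proof}

Iterating the lemma gives constants $0=C_0<C_1<\cdots$ such that
\begin{equation}\label{eq:Gamma}
\Gamma_j(\alpha)=K_{u+C_jh^2}\big(X\cap B(\alpha,(s+j)h)\big)
\end{equation}
is a carrier on any complex whose simplexes satisfy the hypothesis of the lemma. We call it the carrier with data $(X,s,u)$.

\section{Identifiability of the True Birth and Death Times}\label{app:ident}

An exact birth time requires contractions that do not increase the scale. In this section, $0<r\le r_0$ for a small constant $r_0$.

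\begin{lemma}\label{lem:fixed}
Fix $s\ge1$. Let $X\subset\M$ and $x\in\M$, and suppose that every point of $\M\cap B(x,(s+1)r)$ is within $r/50$ of $X$. Then the inclusion
\[
\VR_r(X\cap B(x,sr))\subset\VR_r(X\cap B(x,(s+1)r))
\]
is zero on reduced homology.
\end{lemma}

\begin{proof}
Let $E=\operatorname{conv}(\M\cap B(x,sr))$. By \eqref{eq:hull}, there is a map $\nu:E\to X$ that fixes $X\cap E$ and moves points by at most $r/25$. Let $c_\sigma\in\operatorname{conv}\sigma$ be the center of the smallest ball containing the simplex $\sigma$. Jung's theorem gives $|c_\tau-c_\sigma|\le r/\sqrt2$ for $\tau\subset\sigma$.

The points $\nu(c_\tau)$, $\tau\subset\sigma$, therefore span a cone with apex $\nu(c_\sigma)$, and this cone contains $\sigma$. By Lemma~\ref{lem:carrier}(b), the inclusion agrees on homology with the simplicial map $\sigma\mapsto\nu(c_\sigma)$ on the barycentric subdivision.

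Now consider the maps $\sigma\mapsto\nu(x+\lambda(c_\sigma-x))$, with $\lambda$ decreasing from $1$ to $0$ in steps of at most $1/(10s)$. Consecutive maps are contiguous, because $1/\sqrt2+1/10+2/25<1$. The last map is constant.
\end{proof}

Consequently,
\begin{equation}\label{eq:Gamma2}
\Gamma_j(\sigma)=\VR_r\big(X\cap B(\sigma,(2j+1)r)\big)
\end{equation}
is a carrier on the simplexes of $\VR_r(\M)$ around which $X$ is $r/50$-dense.

Let $L$ be a large constant depending only on $k$. Let $\Pi:|\VR_r(\M)|\to\M$ be the linear realization followed by $\pi_\M$. The set $\Pi(\sigma)$ is within $2r$ of each vertex of $\sigma$. After ordering the points of $\M$, we also regard $\Pi$ as a chain map to singular chains. Put
\[
Z_r=\{x\in\M:\dist(x,Y)>r/50\}.
\]

\begin{lemma}\label{lem:local}
\begin{enumerate}[(a)]
\item The map $\Pi_*:H_k(\VR_r(\M))\to H_k(\M)$ is onto.
\item Let $U\subset\M$ be open. Let $z$ be a $k$-chain of $\VR_r(\M)$ such that $\Pi\partial z$ avoids $U$ and $[\Pi z]=0$ in $H_k(\M,\M\setminus U)$. Then $z=\partial\beta+e$ in $\VR_r(\M)$, with all vertices of $e$ within $Lr$ of $\M\setminus U$.
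\item Let $\mathcal S\subset\VR_r(\M)$ be the union of $\VR_r(Y)$ and the simplexes with no vertex within $Lr$ of $Z_r$. There is a chain map from the $(k+1)$-skeleton of $\mathcal S$ to $\VR_r(Y)$ that fixes data simplexes and is chain homotopic to the inclusion in $\VR_r(\M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A fine triangulation of $\M$ is a subcomplex of $\VR_r(\M)$. On it, $\Pi$ is close to the identity, hence homotopic to it.

(b) Write $\Pi z=\partial\beta'+e'$ with singular chains, where $e'$ avoids $U$. Let $V$ subdivide barycentrically a fixed number of times and then replace each singular simplex by its vertex set, or by $0$ if a vertex is repeated. This commutes with $\partial$. With enough subdivisions, $V$ sends the finitely many simplexes involved into $\VR_r(\M)$.

On the complex spanned by $z$, both $V\Pi$ and the identity are carried by $\Gamma_1$ of \eqref{eq:Gamma2} with $X=\M$. Lemma~\ref{lem:carrier}(b) gives
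\[
z=\partial(V\beta'+\Theta z)+(Ve'+\Theta\partial z),
\]
which has the required form.

(c) Apply Lemma~\ref{lem:carrier}(a), with $X=Y$, to the simplexes far from $Z_r$, starting from the identity on the data simplexes among them. Extend by the identity to the other data simplexes. The homotopy comes from Lemma~\ref{lem:carrier}(b) with $X=\M$.
\end{proof}

\begin{proposition}\label{prop:ident}
Suppose that $\M$ is connected and $50d_H(Y,\M)<r_0$. Exactly one feature $(b^0,d^0)$ of $\D^0_k$ is alive somewhere in $[50d_H(Y,\M),r_0]$, and it is alive throughout this interval. Its birth time is the least $r$ for which $\Pi_*:H_k(\VR_r(Y))\to H_k(\M)=\mathbb F_2$ is nonzero.
\end{proposition}

\begin{proof}
For $r$ in the interval, $Z_r$ is empty. Lemma~\ref{lem:local}, with $U=\M$ in (b), shows that both maps $H_k(\VR_r(Y))\to H_k(\VR_r(\M))\to H_k(\M)$ are isomorphisms. For every $r\le r_0$, this identifies $\Pi_*$ with the structure map from scale $r$ to scale $r_0$.
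\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
Take $h^{k+p}=C\log n/n$. By Lemma~\ref{lem:sample}, $Y$ is a $(p+1,h)$-sample with high probability. The carrier with data $(Y,1,u)$ gives a chain map $g$ from the $(p+1)$-skeleton of $K_u(\M)$ to $K_{u+Ch^2}(Y)$ that fixes data simplexes. Hence the kernel of $H_p(K_u(Y))\to H_p(K_u(\M))$ is $Ch^2$-trivial.

The carrier with data $(\M,1,u)$ carries both $g$ and the identity. They are therefore chain homotopic in $K_{u+Ch^2}(\M)$, so the cokernel is also $Ch^2$-trivial.
\end{proof}

\section{Consistency of the DaC persistence diagram}

\subsection{Exact recovery of the birth time}

The idea is that the large gaps in the data form isolated clusters, and that each cluster can be repaired by a single sub-feature.

\begin{lemma}\label{lem:gaps}
There is $c_1\in(0,1)$ such that the following hold with high probability, for each fixed $\kappa\ge1$.
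\begin{enumerate}[(a)]
\item Some point of $\M$ is at distance at least $c_1\delta_n$ from $Y$.
\item Link two points of $Z=\{x\in\M:\dist(x,Y)>c_1\delta_n/100\}$ when they are within $\kappa\delta_n$ of each other. Then every connected class has diameter at most $C_\kappa\delta_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) There are at least $c(c_1\delta_n)^{-k}$ disjoint balls of radius $c_1\delta_n$ centered on $\M$. If $c_1$ is small, half of them have probability mass at most $\log n/(2n)$. For a Poisson sample of mean size $n$, all of these are occupied with probability at most $(1-n^{-1/2})^{cn/\log n}$. Conditioning on the sample size being $n$ multiplies this bound by $\OO(\sqrt n)$.

(b) Suppose that a class has diameter greater than $4J\kappa\delta_n$. Following a chain of links, we find $J$ points of $Z$ that are pairwise at least $\kappa\delta_n$ apart and lie in a ball of radius $4J\kappa\delta_n$. Move them to a fixed maximal $(c_1\delta_n/200)$-separated subset of $\M$. This gives $J$ disjoint empty balls of radius $c_1\delta_n/200$.

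There are $\OO(n)$ possible families of such balls. Each is empty with probability at most $\exp(-cJn\delta_n^k)=n^{-cJ}$, where $c$ does not depend on $J$. Take $J$ large.
\end{proof}

\begin{proposition}\label{prop:birth}
If $\M$ is connected, then $\hat b=b^0$ with high probability.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:ident}, $b^0\le C'\delta_n=o(\rho)$ for a constant $C'\ge1$. We use Lemma~\ref{lem:gaps} with $\kappa=(2L+2)C'$.

Let $U_a=\{x\in\M:|x-a|<\rho/2\}$, which is an open disk. Let $z$ satisfy condition (i) of Section~\ref{sec:birth} with $r\le\rho/10$. The orthogonal projection $\pi$ to $T(a,\rho)$ is nearly an isometry on $\M\cap B(a,3\rho)$. The straight homotopy from $\pi$ to $\pi\Pi$ moves points by at most $r$, so it keeps $\partial z$ away from the test point. Condition (ii) therefore says exactly that $[\Pi z]\ne0$ in $H_k(\M,\M\setminus U_a)=\mathbb F_2$.

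\emph{The inequality $\hat b\le b^0$.} Take a cycle of $\VR_{b^0}(Y)$ that maps to $[\M]$, and keep its simplexes that have a vertex in $B(a,\rho)$. The result is a sub-feature at $a$. Hence $b_a\le b^0$ for every $a$.

\emph{The inequality $b^0\le\hat b$.} Put $r=\hat b$. Every point of $\M$ is within $C\delta_n$ of some $a$. In particular, the point of Lemma~\ref{lem:gaps}(a) lies in some $U_a$. It is covered by the $\Pi$-image of any sub-feature at $a$, so $2r\ge c_1\delta_n$. Thus $Z_r\subset Z$.

Let $z_0$ be a cycle of $\VR_r(\M)$ that maps to $[\M]$. For each class $Z^i$ of $Z$, choose a center $a_i$ within $C\delta_n$ of it and a sub-feature $z_i$ at $a_i$ in $\VR_r(Y)$. Lemma~\ref{lem:local}(b) gives
\[
z_0+z_i=\partial\beta_i+e_i,
\]
where $e_i$ has no vertex in $B(a_i,\rho/4)$. Let $\beta_i'$ consist of the simplexes of $\beta_i$ that have a vertex within $Lr$ of $Z^i$. Put $z=z_0+\sum_i\partial\beta_i'$.

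Let $\tau$ be a $k$-simplex with a vertex within $Lr$ of $Z^i$. It has the same coefficient in $\partial\beta_i'$ as in $\partial\beta_i$. It does not occur in $e_i$, because $\diam Z^i=o(\rho)$. It does not occur in $\partial\beta_j'$ for $j\ne i$, because distinct classes are at least $(2L+2)r$ apart. So $\tau$ has the same coefficient in $z$ as in $z_i$, and it can occur in $z$ only if it is a data simplex.

Thus $z$ is a cycle of the complex $\mathcal S$ in Lemma~\ref{lem:local}(c). It is homologous in $\VR_r(\M)$ to a cycle of $\VR_r(Y)$, and that cycle maps to $[\M]$. Hence $b^0\le r$.
\end{proof}

\subsection{The Transversal Merge method}

\begin{proof}[Proof of Theorem~\ref{thm:trans}]
Suppose that $Y$ is a $(p,h)$-sample and that $d_H(Y,\M)\le\delta/50$. By Lemma~\ref{lem:sample}, this fails with probability at most $C\delta^{-jk}\exp(-cn\delta^k)$ for some constant $j\ge1$. A probability is at most its $j$th root, so the bound takes the stated form after decreasing $c$.

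Let $f:K_u(Y)\to Q^1_u$ send each point to the landmark of its cube. It induces a morphism from $H_p(K_u(Y))$ to the image module \eqref{eq:image}. We show that its kernel and cokernel are $Ch^2$-trivial in the variable $u$.

\emph{Kernel.} On the $p$-skeleton of $Q^{p+3}_u$, use the carrier $\Gamma$ with data $(Y,p+3,u)$. The points $y_a$ serve as the $x_i$ of Lemma~\ref{lem:contract}. Let $g$ be a chain map carried by $\Gamma_p$.

If $\alpha$ is a $(p+1)$-simplex of $Q^{p+3}_u$, then $a\mapsto y_a$ maps it simplicially into $K_u(Y)$. On the boundary of $\alpha$ this map is carried by $\Gamma_0$, so it is chain homotopic to $g$. Hence $g\partial\alpha$ is a boundary in $K_{u+Ch^2}(Y)$. It follows that $g$ induces a map $H_p(Q^{p+3}_u)\to H_p(K_{u+Ch^2}(Y))$.

On the $p$-skeleton of $K_u(Y)$, both $gf$ and the identity are carried by $\sigma\mapsto\Gamma_p(f(\sigma))$. So $g_*f_*$ is the structure map, and every class in the kernel dies by $u+Ch^2$.

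\emph{Cokernel.} The carrier with data $(Y,1,u)$ gives a chain map $g'$ from the $p$-skeleton of $Q^1_u$ to $K_{u+Ch^2}(Y)$, with $g'\alpha$ supported in $B(\alpha,(p+1)h)$. Both $\alpha$ and $fg'\alpha$ are supported on the landmarks in $B(\alpha,(p+2)h)$.

Each of these landmarks is within $(p+3)h$ of one of the points $y_a$ that certify $\alpha\in Q^1_u$. They therefore span a simplex of $Q^{p+3}_u$. By Lemma~\ref{lem:carrier}(b), every $p$-cycle $z$ of $Q^1_u$ is homologous to $fg'z$ in $Q^{p+3}_{u+Ch^2}$, as required.

The bound on $\dsq$ follows, and $m\le Ch^{-k}$. For the fundamental feature, Proposition~\ref{prop:ident} and \eqref{eq:BL} give $0\le\tilde b\le b^0\le\delta$ and $0\le d^0-\tilde d\le Ch^2/r_0$.
\end{proof}

\subsection{Accuracy of the Patch Merge method}

\begin{lemma}\label{lem:patch}
Let $\eta<1/k$. With high probability, $\hM$ consists of $\OO(n^{\eta k})$ patches and contains $\M$, and each point of $\hM$ is joined to $\M$ by a segment in $\hM$ of length at most $n^{-2}$.
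\end{lemma}

\begin{proof}
Near $a$, the manifold is the graph over $T(a,w)$ of a function $F_a$ with uniformly bounded derivatives of order $s_0$. After rescaling by $w$, the interpolation nodes are within $o(1)$ of $\Xi$. Interpolation is therefore a uniformly bounded operator in the supremum norm on $\{|v|\le2w\}$.

Comparison with the Taylor polynomial gives $|f_a-F_a|\le Cw^{s_0}\le n^{-2}/2$ on this disk. So each patch contains the graph of $F_a$ over the disk, and the required segments are normal to $T(a,w)$. These graphs cover $\M$, since each point of $\M$ is within $w+C\delta_n\le2w$ of some $a$.
\end{proof}

We work on this event from now on. Two points of $\hM$ at distance $l\le c$ are then joined in $\hM$ by a path of length at most $C(l+n^{-2})$. We call such paths \emph{short}.

Define $\Phi$ and $G_r$ in the same way as $\hat\Phi$ and $\hat G_r$, with all of $Y^N$ in place of the tuples $y_\ell$. We have $\Phi\ge\diam$, with equality on data tuples and on tuples with a repeated entry. Thus
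\[
\VR_r(Y)\subset G_r\subset\VR_r(\hM),
\]
and the last two complexes have the same $k$-skeleton.

\begin{proposition}\label{prop:compare}
If $Y$ is a $(k,h)$-sample with $n^{-1}\le h\le c$, then the morphism $H_k(K_u(Y))\to H_k(G_{\sqrt u})$ has $Ch^2$-trivial kernel and cokernel.
\end{proposition}

\begin{proof}
Put $u'=u+h^2$. The carrier $\Gamma$ with data $(Y,1,u')$ gives a chain map $g$ on the $k$-skeleton of $K_{u'}(\hM)$ that is carried by $\Gamma_k$ and fixes data simplexes.

\emph{Kernel.} Regard a tuple as a simplex, or as $0$ if it has a repeated entry. This convention commutes with $\partial$. For $x\in\hM^N$ of squared diameter at most $u'$, put
\[
\omega(x)=[g\partial x]\in H_k\big(K_{u'+C_{k+2}h^2}(Y)\big).
\]
Then $\omega$ vanishes on data tuples and on tuples with a repeated entry. It also vanishes if two entries are within $h$ of each other. Indeed, let $\sigma$ be the $k$-simplex obtained by omitting one of the two. Then $g\partial x$ is a cycle of $\Gamma_{k+1}(\sigma)$, so it bounds in $\Gamma_{k+2}(\sigma)$.

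Suppose that $x'$ is obtained from $x$ by moving one entry by at most $h$, and that the combined $(N+1)$-tuple has squared diameter at most $u'$. Its faces are $x$, $x'$, and tuples that contain the two close entries. Since $\partial\partial=0$, we get $\omega(x)=\omega(x')$.

A $(k+1)$-simplex $x$ of $G_{\sqrt u}$ is joined to a tuple on which $\omega$ vanishes, by a path of tuples of squared diameter at most $u+h^2/2$. By uniform continuity, this path can be replaced by finitely many moves of the kind above. Hence $\omega(x)=0$. If a data cycle $z$ equals $\partial\beta$ in $G_{\sqrt u}$, it follows that $z=g\partial\beta$ bounds in $K_{u+Ch^2}(Y)$.

\emph{Cokernel.} The carrier with data $(\hM,1,u')$ gives a chain homotopy $\Theta$ between $g$ and the identity. It suffices to show that, for each $k$-simplex $\sigma$, every simplex $x$ of $\Theta\sigma$ belongs to $G_{\sqrt{u+Ch^2}}$.

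Such an $x$ has squared diameter at most $u+Ch^2$, and each of its $k+2$ entries is within $Ch$ of one of the $k+1$ vertices of $\sigma$. Move the entries linearly to those vertices. The final tuple has a repeated entry. By convexity, the squared diameter stays at most $u+Ch^2$.

By \eqref{eq:hull}, this path is within $Ch^2$ of $\M^N$. Project it to $\M^N$ and attach short paths at both ends. This changes diameters by at most $Ch^2$. Hence $\Phi(x)^2\le u+Ch^2$ for every ordering of $x$.
\end{proof}

\begin{lemma}\label{lem:Phi}
If \eqref{eq:search} holds for all $\ell\in\Lambda$, then $\Phi\le\hat\Phi\le\Phi+C\eps$.
\end{lemma}

\begin{proof}
The first inequality is immediate. For the second, note that $\psi(x,x')\ge\diam x$ and $\psi(x,x'')\le\max\{\psi(x,x'),\psi(x',x'')\}$. Given $x$, choose $\ell\in\Lambda$ with $\psi(x,\ell)=\diam x$. For every $y\in Y^N$ we have $\psi(\ell,y)\le\psi(x,y)$. Therefore $\psi(x,y_\ell)\le\psi(x,y)+C\eps$.
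\end{proof}

\subsection{Cost of the Patch Merge method}\label{app:search}

We use the following algorithms of real algebraic geometry \citep[Chapters 5 and 11--16]{BPR}. On semi-algebraic sets in a fixed number of variables, one can:
\begin{itemize}
\item eliminate quantifiers;
\item list the connected components, with a point in each;
\item triangulate finitely many compact sets simultaneously;
\item for a continuous semi-algebraic function $F$ on a compact set, compute $\min F=r_1<\dots<r_t<r_{t+1}=\infty$ such that $\{F\le r_i\}\subset\{F\le r\}$ is a homotopy equivalence for $r_i\le r<r_{i+1}$.
\end{itemize}
The last item is an effective form of Hardt's triviality theorem; see also \citet[Section 3.1 and Algorithm 3]{BK}. With triangulation, it yields the sublevel diagram of $F$ over any field, and this diagram is finite. The time and output size are polynomial in the size and degree of the input formula, with an exponent that depends only on the number of variables. The degrees in the output formulas are bounded in terms of the input degree and the number of variables.

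For $F=\diam$ on $\hM^N$, take $\Lambda$ to contain a point of each component of each set $\{F\le r_i\}$. For $r_i\le r<r_{i+1}$, we have $\psi(x,x')\le r$ exactly when $x$ and $x'$ have diameter at most $r$ and lie in the same component of $\{F<r_{i+1}\}$. Thus $\Lambda$ and a formula for $\psi$ are computed in time $n^{\OO(\eta)}$, where the constant in the exponent does not depend on $s_0$. The same holds for $\hat\Phi$ once the $y_\ell$ are known. The function $\hat\Phi$ is finite, and it is continuous because $\hM$ is locally path connected.

\begin{lemma}\label{lem:join}
Let $X\subset\R^D$ be compact and semi-algebraic, let $N=p+2$, and let $F:X^N\to[0,\infty)$ be continuous and semi-algebraic. Put $\mathcal S_r=\{\sigma\subset X\text{ finite}:F\le r\text{ on }\sigma^N\}$. Then $H_p(\mathcal S_r)$ has interleaving distance zero from a module with a finite diagram. This diagram is computable in polynomial time, in the sense above.
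\end{lemma}

\begin{proof}
Realize the $N$-fold join of $X$ as
\[
X^{*N}=\Big\{(\lambda_i,\lambda_ix_i)_{i=1}^N:\lambda_i\ge0,\ \sum\lambda_i=1,\ x_i\in X\Big\}\subset\R^{N(D+1)}.
\]
Let $J_r$ be the subset on which $\{x_i:\lambda_i>0\}\in\mathcal S_r$. The set $\{(z,r):z\in J_r,\ r\le\max F\}$ is compact and semi-algebraic. Its sublevel sets for the last coordinate project to the $J_r$ by homotopy equivalences. So $H_p(J_r)$ has a finite diagram that is computable in polynomial time.

Define $J_{<r}$ and $\mathcal S_{<r}$ with the strict inequality $F<r$. It suffices to give isomorphisms $H_p(J_{<r})\cong H_p(\mathcal S_{<r})$ that are natural in $r$.

Let $\mathcal U_r$ be the family of open sets $U\subset X$ with $F<r$ on $U^N$. By continuity, the full simplexes on these sets cover $\mathcal S_{<r}$. Likewise, the open sets
\[
V_U=\{z\in J_{<r}:x_i\in U\text{ whenever }\lambda_i\ge1/(2N)\}
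\]
cover $J_{<r}$. They satisfy $V_U\cap V_{U'}=V_{U\cap U'}$ and $V_\emptyset=\emptyset$.

For $t\in[0,1]$, replace each $\lambda_i$ by $(\lambda_i-t/(2N))_+$ and renormalize. The normalizing sum is at least $1-t/2$, so weights below $1/(2N)$ stay below it. This deforms $V_U$ within itself into $U^{*N}\subset V_U$. For $U\ne\emptyset$, the join $U^{*N}$ is $p$-connected \citep[Lemma 2.3]{Milnor}. Hence $V_U$ has no reduced homology in degrees at most $p$.

The Mayer--Vietoris spectral sequences of the two covers now identify both $H_p(J_{<r})$ and $H_p(\mathcal S_{<r})$ with $H_p$ of the nerve of $\mathcal U_r$. These identifications commute with increasing $r$.
\end{proof}

Taking $F=\diam$ computes $\D_p(\hM)$, and taking $F=\hat\Phi$ computes $\hat\D_k$. It remains to find the tuples $y_\ell$.

\begin{lemma}\label{lem:search}
After sorting the data, tuples satisfying \eqref{eq:search} can be found for all $\ell\in\Lambda$ in time $n^{\gamma N^2+\OO(\eta)}$ with high probability, where $N=k+2$.
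\end{lemma}

\begin{proof}
\emph{Cells.} Tile $\R^D$ by half-open cubes of side $\eps$, indexed by $\mathbb Z^D$ with the maximum norm. Mark the cubes whose closures meet $\hM$. Go through the residue classes modulo $7$ in a fixed order, and select each marked cube that is at index distance at least $7$ from all cubes already selected. Assign each marked cube to the nearest selected cube, breaking ties lexicographically. A \emph{cell} is the union of the cubes assigned to one selected cube.

Every marked cube is within index distance $6$ of a selected cube. So a cell has $\OO(1)$ cubes and diameter $\OO(\eps)$. It is determined by the marks within a bounded index distance, and can be computed on demand in time $n^{\OO(\eta)}$.

A cell contains all marked cubes within index distance $3$ of its selected cube. By Lemma~\ref{lem:patch}, it therefore contains $\M\cap B(x,\eps)$ for some $x\in\M$. Its probability mass is at least $c\eps^k=cn^{-1-\gamma}$.

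\emph{Search.} Fix $\ell$, start with all cubes, and repeat the following round.
\begin{enumerate}
\item Minimize $\psi(\ell,x)$ over the tuples $x\in\hM^N$ whose entries lie in closures of undeleted cubes.
\item For each entry, take such a cube and inspect its cell.
\item If all these cells contain data, return one data point for each entry, from its cell. Otherwise delete the cubes of the empty cells.
\end{enumerate}
Cubes that contain data are never deleted, so $\psi(\ell,x)\le\min_{y\in Y^N}\psi(\ell,y)$ in every round. The returned tuple is joined to $x$ by short paths of length $\OO(\eps)$. This proves \eqref{eq:search}.

\emph{Number of rounds.} Condition on the first half of the data, which determines $\hM$, $\Lambda$ and the cells. Replace the second half by a Poisson sample of the same mean size. The cells are then occupied independently, each with probability at least $\theta=cn^{-\gamma}$.

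Every cell inspected in a round is either new to this search or already known to be occupied. So, given the past, the round succeeds with probability at least $\theta^N$. More than $R=C\theta^{-N}\log n$ rounds are needed with probability at most $n^{-C}$. For large $C$, this absorbs both the union over $\Lambda$ and the factor $\OO(\sqrt n)$ from conditioning on the sample size.

\emph{Time.} Keep the undeleted part of a bounding cube as a union of dyadic boxes. Deleting a cube splits one box into $\OO(\log n)$ boxes, so $\OO(R\log n)$ boxes are ever created. For each $N$-tuple of boxes, minimize $\psi(\ell,\cdot)$ once over the part of $\hM^N$ in the product of their closures. This takes time $n^{\OO(\eta)}$. Store the results in a priority queue, and discard outdated entries when they reach the top. The total over all $\ell$ is $(R\log n)^Nn^{\OO(\eta)}=n^{\gamma N^2+\OO(\eta)}$.
\end{proof}

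\subsection{Consistency of DaC}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We intersect finitely many events of high probability.

(ii) For $p\ne k$, we have $d_H(\hM,\M)\le n^{-2}$ and $d_H(Y,\M)\le C\delta_n$. The bounds follow from stability and the upper bound in Theorem~\ref{thm:rate}.

For $p=k$, take $h=\sqrt\eps$. Since $\gamma<1/(2k-1)$, the quantity $nh^{2k-1}$ is a positive power of $n$. By Lemma~\ref{lem:sample}, $Y$ is a $(k,h)$-sample with high probability. Proposition~\ref{prop:compare} and Lemmas~\ref{lem:Phi}--\ref{lem:search} then give $\dsq(\hat\D_k,\D^0_k)\le C\eps$.

Every tuple is joined to a data tuple by short paths of length $\OO(\delta_n)$. Hence $\diam\le\hat\Phi\le\diam+C\delta_n$. So $\hat G_r$ is $C\delta_n$-interleaved with $\VR_r(\hM)$, and the bound on $d_B$ follows.

(i) Proposition~\ref{prop:birth} gives $\hat b=b^0$. By Proposition~\ref{prop:ident} and the bound on $d_B$, exactly one feature of $\hat\D_k$ is alive throughout $[1/\log n,2/\log n]$. In the squared-scale matching, the partner of $(b^0,d^0)$ is born by time $C\sqrt\eps$ and dies after $r_0/2$. It is therefore this feature, and $|d^0-\hat d|\le C\eps/r_0$.

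(iii) Sorting the data into cubes and fitting the patches take $\OO(n\log n)$ operations. By Lemmas~\ref{lem:join} and~\ref{lem:search}, the merge takes $n^{\gamma(k+2)^2+\OO(\eta)}=o(n)$ operations.

If $\phi$ is bounded, a Chernoff bound over a net of $\M$ shows that, with high probability, every ball of radius $2\rho$ contains $\OO((\log n)^{k+1})$ data points. The definition of a sub-feature is a linear system over $\mathbb F_2$. It needs to be tested only when $r$ is a distance between two of these points. So each $b_a$ takes $(\log n)^{\OO(1)}$ operations.
\end{proof}

\section{Multiple manifolds and sharpness}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
Work in $\R^{k+1}$, and put $t=1/100$. Let $\M_0$ be a sphere of radius $t$ through the origin, with outer unit normal $\nu$ there. Let $e_1,\dots,e_{p+1}$ be the unit vertices of a centered regular simplex in a $p$-dimensional subspace $E\subset\nu^\perp$. Put
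\[
x_i=\tfrac{\sqrt{15}}4\,\nu+\tfrac14e_i,
\]
and let $\M_i$ be the sphere of radius $t$ centered at $(1+t)x_i$. These $p+2$ spheres are disjoint, and $\M_1\cup\dots\cup\M_{p+1}$ has diameter less than $0.9$. Let $\M$ be the union of all of them. Let $\chi$ send each point to the index of its sphere, regarded as a vertex of the simplex $\Delta^{p+1}$.

\emph{A cycle that dies by scale $1$.} Put $X=\M_0\cup\{x_1,\dots,x_{p+1}\}$. For a nonempty proper subset $I\subset\{1,\dots,p+1\}$ and $i\in I$, we have $\langle\sum_{j\in I}e_j,e_i\rangle>0$. Moving slightly from the origin along $\M_0$ in the direction $\sum_{j\in I}e_j$ gives a point at distance less than $1$ from every $x_i$ with $i\in I$.

Hence, for some $r'\in(0.9,1)$, the preimage under $\chi$ of each proper face of $\Delta^{p+1}$ is a cone in $\VR_{r'}(X)$. Lemma~\ref{lem:carrier} gives a $p$-cycle $z$ of $\VR_{r'}(X)$ whose image generates $H_p(\partial\Delta^{p+1})$. It bounds in $\VR_1(X)$, which is a cone with apex at the origin.

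\emph{Its death is delayed in the data.} For $y\in\M_0$ we have $\langle y,\nu\rangle\le0$, and so
\[
|y-(1+t)x_i|^2\ge(1+t)^2+|y|^2-\tfrac{1+t}2\langle y,e_i\rangle .
\]
Writing $y_E$ for the component of $y$ in $E$, we obtain
\[
\max_i\dist(y,\M_i)\ge1+c(|y|^2+|y_E|).
\]
The part of $\M_0$ on which the right side is at most $1+2e$ has volume $\OO(e^pe^{(k-p)/2})=\OO(e^{(k+p)/2})$. Take $e=c'n^{-2/(k+p)}$ with $c'$ small. With probability at least $1/2$, this part contains no data and $d_H(Y,\M)\le C\delta_n$. On this event, $\chi$ maps $\VR_{1+2e}(Y)$ into $\partial\Delta^{p+1}$.

\emph{Comparison of the diagrams.} The diagram $\D_p(\M)$ is finite by Lemma~\ref{lem:join}. Fix $r\in(r',1)$ that is not an endpoint of any of its features. For large $n$, the map $H_p(\VR_r(Y))\to H_p(\VR_r(\M))$ is onto, because the structure map of $\M$ from scale $r-2d_H(Y,\M)$ is an isomorphism and factors through it.

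Moving the vertices of $z$ to their nearest data points gives a cycle of $\VR_r(Y)$. This cycle is nonzero in $H_p(\VR_{1+2e}(Y))$, since $\chi$ detects it. It is zero in $H_p(\VR_{1+2e}(\M))$. The structure map from $r$ to $1+2e$ therefore has larger rank for $Y$ than for $\M$. Equivalently, $\D^0_p$ has more features alive throughout $[r,1+2e]$ than $\D_p(\M)$ has.

For large $n$, the diagram $\D_p(\M)$ has no endpoint in $[r,r+e]$ or in $(1,1+2e]$. In any matching, one of these features of $\D^0_p$ must therefore have its birth time moved above $r+e$ or its death time moved below $1+e$. This gives $\dsq(\D^0_p,\D_p(\M))\ge e$.
\end{proof}

\end{document}
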